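# Fewer Joiners: Tight Pass–Memory Bounds for $k$-center Fair Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to decide whether $N$ points can be assigned fairly to $k$ given centers within a given radius. The frequency-distributor linear program of Harb and Lam (NeurIPS 2020) decides the fractional version after one pass over the data, but it keeps a count for each of up to $2^k$ regions of a Venn diagram. We ask how much of this diagram further passes can replace.

For $p$ passes and memory polynomial in $k$ and in the number of group combinations, we determine the optimal exponent of $N$ at every additive violation. At constant violation it is $2/(p+1)$ for two disjoint groups, and $\min\{1,2/p\}$ for three or more groups. With no violation it remains $2/(p+1)$ for two groups, while three groups need nearly linear memory for every constant $p$. As an application, we obtain a $(3+\epsilon)$-approximation for fair $k$-center in arbitrary metrics, with small additive violation, from $O(1/\delta)$ passes and memory that grows as $N^\delta$.

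## 1 Introduction and Prior Work

Fair clustering, introduced by Chierichetti et al. [10], requires each protected group to form a prescribed share of each cluster. The algorithms of Bera et al. [4] and Bercea et al. [6] choose centers without regard to the groups, solve a linear program to assign the points, and round its solution.

For the $k$-center objective, Harb and Lam [13] made this program much smaller. The balls around the centers cut the space into regions, which they call *joiners*. Points with the same joiner and the same groups can be merged, so their *frequency-distributor* program needs only the number of points of each kind. With greedy centers, it gives a 3-approximation. In a general metric, however, there can be $\min\{N,2^k-1\}$ nonempty joiners, and then nothing is saved once $k$ exceeds $\log_2 N$.

Later streaming algorithms move the points to a few representatives. In this way Bera, Das, Galhotra and Kale [5] obtain a two-pass $(7+\epsilon)$-approximation. Ceccarello, Pietracaprina and Pucci [8] reach $3+\epsilon$, with memory exponential in the doubling dimension. Generic optimization methods avoid moving the points, but have other costs. Uniform sampling needs about $(N/E)^2$ samples for additive violation $E$. Cutting-plane methods, like streaming algorithms for low-dimensional linear programs [2], use a number of passes that grows with the dimension, and hence with $k$.

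We ask how much memory it takes to test the frequency-distributor program in $p$ passes, where $p$ does not depend on $k$. The table gives the optimal exponent of $N$, when factors polynomial in $k$ and in the number of group combinations are allowed.

| Passes | 1 | 2 | 3 | 4 | $p$ |
|---|---|---|---|---|---|
| Two disjoint groups, constant or zero violation | 1 | 2/3 | 1/2 | 2/5 | $2/(p+1)$ |
| Three or more groups, constant positive violation | 1 | 1 | 2/3 | 1/2 | $\min\{1,2/p\}$ |
| Three or more groups, zero violation | 1 | 1 | 1 | 1 | 1 |

Several ingredients come from earlier work. Our first algorithm uses importance sampling for coverage functions, as in Rafiey and Yoshida [18]. Jambulapati et al. [14] combine sparsification with iterative refinement, under a superlinear growth condition on the loss. Our objective is piecewise linear, and we make progress by sampling around a central point of the remaining dual region. Our second algorithm follows the sample-and-discard scheme of Munro and Paterson [16]. Tokuyama and Nakano [19] used sampling for transportation problems with few sinks.

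The lower bound chases pointers through layers of geometrically decreasing weight, as Assadi, Chen and Khanna [1] do for minimum cuts. Their bound is polynomial in the number of vertices, which here would mean polynomial in $k$. We therefore encode a pointer by a *set* of centers, and a table of pointers by its Fourier coefficients. Hadamard encodings appear in the one-way cut lower bounds of Cheng et al. [9], and related one-way bounds are known for itemset frequencies [15]. Sampling Fourier coefficients goes back to Bruck and Smolensky [7]. In our construction the linear program does the decoding itself, which lets the encoding be composed over $p$ layers.

## 2 Preliminaries

Let $C$ be a collection of $N$ points in a metric space with distance $d$, and let $F$ be a set of possible centers. There are $l$ protected groups, and each point belongs to between 1 and $\Delta$ of them. The *signature* $c(v)$ of a point $v$ is the set of its groups, and $I$ is the set of signatures. Each group $a$ has rational bounds $0\le\beta_a\le\alpha_a\le1$.

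**Problem 1** (fair $k$-center [4, 13]). Choose at most $k$ centers from $F$ and assign each point to one, so that every group $a$ forms a fraction in $[\beta_a,\alpha_a]$ of every nonempty cluster. Minimize the largest distance from a point to its center. The optimum is denoted by $\lambda^*$.

Now fix a set $S$ of $k$ centers and a radius $\lambda$. The *list* of $v$ is $J(v)=\{j\in S:d(v,j)\le\lambda\}$, so two points share a joiner exactly when their lists agree. An empty list is detected in the first pass and makes assignment impossible. We therefore assume that all lists are nonempty.

A *fractional assignment* $x$ gives each point $v$ a probability vector $(x_{v,j})_{j\in S}$ supported on $J(v)$. Its *table* $y\in\mathbb R^{I\times S}$ has entries $y_{c,j}=\sum_{v:c(v)=c}x_{v,j}$. Let $P$ be the polytope of all such tables. The *violation* $V(y)$ is the maximum of zero and the $2kl$ linear forms

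$$
\sum_{c\ni a}y_{c,j}-\alpha_a\sum_c y_{c,j},\qquad \beta_a\sum_c y_{c,j}-\sum_{c\ni a}y_{c,j}\qquad(a\in[l],\ j\in S).\tag{1}
$$

The frequency-distributor program is feasible exactly when $\min_P V=0$.

**Problem 2** (feasibility with violation $E$). Given $S$, $\lambda$ and $0\le E\le N$, accept if $\min_P V=0$ and reject if $\min_P V>E$.

The points arrive in an arbitrary order, which is the same in each pass. The values $N$, $I$, $S$ and $\lambda$ are known in advance. Algorithms may be randomized and must succeed with probability at least $2/3$. "With high probability" means that the failure probability can be made $\zeta$ at the cost of a factor $O(\log(1/\zeta))$ in memory.

Memory is measured in bits. The notation $O^*$ hides a polynomial in $k$, $l$, $|I|$, $p$, $\log N$ and the encoding lengths of the numerical parameters. In the results specific to two groups, $\alpha$ and $\beta$ are fixed constants.

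With the convention $N/0=\infty$, put

$$
\Psi_2=\min\{N^{2/(p+1)},\,(N/E)^{2/p}\},\qquad \Psi_3=\min\{N,\,(N/E)^{2/p}\}.
$$

We solve Problem 2 in $p$ passes with memory $O^*(\Psi_3)$ for arbitrary groups (Theorem 1), and $O^*(\Psi_2)$ for two disjoint groups (Theorem 2). Theorem 3 shows that neither exponent can be lowered. Theorem 4 applies the algorithms to Problem 1.

## 3 Definitions and Algorithms

**Definition 1.** A *priority rule* $\pi$ consists of an ordering of $S$ for each signature. It sends each point to the earliest center in its list. Its table is denoted by $y^\pi$.

For a polytope $Q$ and a price vector $w\in\mathbb R^{I\times S}$, write $G_Q(w)=\min_{y\in Q}\langle w,y\rangle$. We abbreviate

$$
G(w)=G_P(w)=\sum_v\min_{j\in J(v)}w_{c(v),j}.
$$

The rule that orders the centers by increasing price attains this minimum. Hence $P$ is the convex hull of the tables $y^\pi$.

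### 3.1 Arbitrary groups

Let $D$ be the convex hull of the origin and the coefficient vectors of the forms (1). Then $V(y)=\max_{w\in D}\langle w,y\rangle$. The dimension of $D$ is at most $2kl$, and its vectors have entries in $[-1,1]$.

One pass suffices to recover a copy of $P$ that is slightly shrunk towards a chosen table.

**Lemma 1.** *Let $\pi$ be a priority rule and let $1/\eta\ge2$ be an integer. One pass with memory $O^*(\eta^{-2})$ finds, with high probability, a polytope $Q\subseteq P$ such that*

$$
G_Q(w)\le(1-\eta)G(w)+\eta\langle w,y^\pi\rangle\qquad\text{for all }w.\tag{2}
$$

We choose the rule by using the following notion. Put $\mu=4kl+2$.

**Definition 2.** A point $\bar w$ of a polytope $L$ is *deep* if $\bar w+(\bar w-w)/\mu\in L$ for all $w\in L$.

**Lemma 2.** *Every nonempty rational polytope $L\subseteq D$ has a deep point. One can be found with a number of linear optimizations over $L$ that is polynomial in $k|I|$ and the encoding length of its vertices.*

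Both lemmas are proved in Appendix A. Algorithm 1 maintains a set $L_t$ of prices that might still certify infeasibility. This set always contains the origin.

> **Algorithm 1** (for $E>0$)
>
> 1. Set $\eta=1/\lceil2\mu(N/E)^{1/p}\rceil$ and $L_0=D$.
> 2. For $t=1,\dots,p$:
>    - Find a deep point $w_t$ of $L_{t-1}$. Let $\pi_t$ order the centers by increasing price under $w_t$.
>    - In one pass, obtain $Q_t$ by applying Lemma 1 to $\pi_t$.
>    - Set $L_t=\{w\in L_{t-1}:G_{Q_t}(w)\ge0\}$.
> 3. Find a minimizer $y$ of $V$ over $H=\operatorname{conv}(Q_1\cup\dots\cup Q_p)$.
> 4. If $V(y)\le E$, accept and return $y$. Otherwise reject.

### 3.2 Two groups, and realizing a table

**Definition 3.** A *target* $K$ is either a single rational table or, for two disjoint groups, the cone $\{y:V(y)=0\}$.

For these sets, a nearly correct assignment can be made exactly correct by moving few points. Call a point *split* if it is assigned to more than one center.

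**Lemma 3.** *A stream of fractionally assigned points, whose fractions have a common denominator of $O^*(1)$ bits, can be converted into an assignment with the same table and at most $k|I|$ split points. The conversion is deterministic and uses one pass and $O^*(1)$ memory.*

**Lemma 4.** *Let $K$ be a target that meets $P$. If the table of $x$ is at $\ell_1$-distance $r$ from $K$, then some fractional assignment $x^*$ has its table in $K$ and satisfies $\frac12\|x-x^*\|_1\le\Lambda r$, where $\Lambda=O(k)$.*

**Definition 4.** A point is *free* if its list has at least two centers. A *filter* is a deterministic one-pass procedure with $O^*(1)$ memory that outputs each input point once, with its list replaced by a nonempty subset. It may delay points.

A filter can only shrink $P$.

**Lemma 5.** *Suppose that the stream has $n$ free points. Let $K$ be a target and $\xi\ge1$ an integer. One pass with memory $O^*(\xi^2)$ either rejects or finds a filter that leaves at most $n/\xi+k^2|I|$ free points. If $P$ meets $K$, then with high probability it finds a filter after which the polytope still meets $K$.*

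These three lemmas are proved in Appendix B.

> **Algorithm 2**
>
> 1. Set $\xi=\lceil N^{1/(p+1)}\rceil$. In every pass, read the stream through all filters found so far.
> 2. In each of the first $p-1$ passes, apply Lemma 5. Reject if it rejects.
> 3. In pass $p$, store the free points and the table of the other points.
> 4. If the resulting polytope misses $K$, reject. Otherwise accept, and return the filters with a convex combination of priority rules whose table lies in $K$.

## 4 Analysis

Appendix D shows that both algorithms run in polynomial time, and that their computations between passes fit in the stated memory.

### 4.1 Upper bounds

**Theorem 1.** *Problem 2 can be solved with high probability in $p$ passes and memory $O^*(\Psi_3)$. On acceptance, the algorithm returns a table $y\in P$ with $V(y)\le E$.*

*Proof.* Storing every list and signature gives the bound $O^*(N)$. For the other bound we use Algorithm 1, whose memory is $O^*(\eta^{-2})=O^*((N/E)^{2/p})$. Assume that all calls to Lemma 1 succeed. Then $H\subseteq P$, so an accepted table has the claimed properties.

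Suppose that $\min_PV=0$. Then $G\le0$ on $D$. Put $R_t=(2\mu\eta)^tN$. We show by induction that

$$
G(w)\ge-R_t\qquad\text{for all }w\in L_t.
$$

This holds for $t=0$, since prices lie in $[-1,1]$. For $t\ge1$, write $y_t=y^{\pi_t}$ and take $w\in L_t$. As $w_t$ is deep in $L_{t-1}$, we have $w=(\mu+1)w_t-\mu w'$ for some $w'\in L_{t-1}$. Also $\langle w_t,y_t\rangle=G(w_t)\le0$. Therefore

$$
\langle w,y_t\rangle\le-\mu\langle w',y_t\rangle\le-\mu G(w')\le\mu R_{t-1}.
$$

Together with (2), this gives

$$
0\le G_{Q_t}(w)\le(1-\eta)G(w)+\eta\mu R_{t-1}.\tag{3}
$$

Since $\eta\le1/2$, it follows that $G(w)\ge-R_t$, which completes the induction.

By (3) and $G\le0$, we have $G_{Q_p}\le R_p$ on $L_p$. At every other $w\in D$, some $G_{Q_t}(w)$ is negative. The minimax theorem now gives

$$
\min_{y\in H}V(y)=\max_{w\in D}\min_{t}G_{Q_t}(w)\le R_p\le E.
$$

So the algorithm accepts. ∎

**Theorem 2.** *For a target $K$, Algorithm 2 decides with high probability whether $P$ meets $K$, in $p$ passes and memory $O^*(N^{2/(p+1)})$. If it accepts, one more pass outputs a fractional assignment whose table lies in $K$. In particular, memory $O^*(\Psi_2)$ suffices for Problem 2 with two disjoint groups.*

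*Proof.* The filters are deterministic, so they produce the same stream in every pass. Each of the first $p-1$ passes uses memory $O^*(\xi^2)$. After these passes, the number of free points is at most

$$
N/\xi^{p-1}+pk^2|I|\le N^{2/(p+1)}+pk^2|I|,
$$

so they can be stored. Filters only shrink $P$, so acceptance is always correct. If $P$ meets $K$, Lemma 5 shows that the algorithm accepts with high probability. Applying the returned rules to the filtered stream gives the assignment. For the last claim, use the better of this algorithm and Theorem 1. ∎

### 4.2 Lower bounds

**Theorem 3.** *Fix $p\ge1$, $0<\delta<1$ and $l\in\{2,3\}$. Let $N$ be a sufficiently large multiple of $l$, and let $0\le E\le N^{1-\delta}$. Every $p$-pass algorithm for Problem 2 uses $\Omega(\Psi_l^{1-\delta})$ bits. This holds even for $l$ disjoint groups, $\alpha_a=\beta_a=1/l$ and $k=O(\log^{l-1}N)$.*

In particular, no constant number of passes reduces the memory to $2^{o(k)}N^{o(1)}$, even for two groups.

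We reduce pointer chasing to scheduling, and scheduling to fair assignment. Let $b\ge2$ be even, let $q\ge1$, and put $m=bq$ and $s=2^m$. A *pointer-chasing input* consists of

- a start $z_1\in\{0,1\}^m$,
- maps $f_1,\dots,f_{p-1}:\{0,1\}^m\to\{0,1\}^m$, and
- a map $f_p:\{0,1\}^m\to\{0,1\}$.

Set $z_{i+1}=f_i(z_i)$. The *answer* is the bit $z_{p+1}$. The following bound is standard [12, 17].

**Lemma 6.** *An algorithm that makes $p$ passes over $f_p,\dots,f_1,z_1$, in this order, and finds the answer with probability at least $2/3$ uses at least $s/(72p^4)-m$ bits. This holds even if memory is charged only between these $p+1$ blocks.*

Split each $z\in\{0,1\}^m$ into blocks $z^1,\dots,z^q$ of $b$ bits. Define

$$
U=[q]\times\{0,1\}^b\times\{0,1\},\qquad T(z)=\{(t,a,\langle a,z^t\rangle\bmod2):t\in[q],\ a\in\{0,1\}^b\}.
$$

In this subsection $n=|U|=q2^{b+1}$. Note that $|T(z)|=n/2$.

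**Lemma 7.** *For each $\sigma:\{0,1\}^m\to\{-1,1\}$ there are an integer $0\le A\le s^{3/2}$ and a family of at most $2^{q-1}s$ nonempty subsets of $U$, with positive integer weights of total $2^qA$, such that the following holds. For every $z$, at most $s$ members of the family lie inside $T(z)$, and their total weight is $A+s\,\sigma(z)$.*

Lemmas 6 and 7 are proved in Appendix C. In Lemma 7 the total weight exceeds the signal $s$ by a factor of at most $2^q\sqrt s$. This square root is the source of the factor 2 in the exponents.

Set

$$
W_p=2m\sqrt s,\qquad W_{i-1}=2n2^q\sqrt s\,W_i\quad(1\le i\le p),\qquad k_0=pn+1,\qquad M=k_02^qs.
$$

Then $W_i/s$ is an integer for $i<p$. Let $\Theta$ be the least power of two that is at least $2nW_0$. Thus

$$
\Theta\le8nm(2n)^p\,s^{(p+1)/2+p/b}.\tag{4}
$$

A *job* has a nonnegative integer weight and a set of allowed machines, among which its weight may be divided. It is *inside* a set $T$ if all its allowed machines lie in $T$.

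**Lemma 8.** *A pointer-chasing input defines at most $M$ jobs on $k_0$ machines, of total weight at most $2k_0\Theta$. The jobs fall into $p+1$ batches, each determined by one of $f_p,\dots,f_1,z_1$. Moreover:*

1. *If the answer is 0, the jobs can be scheduled with all loads at most $\Theta$.*
2. *If the answer is 1, the jobs inside some set $T^*$ weigh at least $\Theta|T^*|+\sqrt s$.*

*Proof.* The machines are a root $o$ and $p$ copies $U_1,\dots,U_p$ of $U$. We define jobs in levels, together with a number $\theta_u$ for each machine $u$.

*Level 0.* For each $u\in T(z_1)\subseteq U_1$, create a job on $\{o,u\}$ of weight $2W_0$. Put $\theta_u=W_0$ for all $u\in U_1$.

*Level $i$, for $1\le i<p$.* For each $u\in U_{i+1}$, apply Lemma 7 in $U_i$, with $\sigma(z)=1$ exactly when $u\in T(f_i(z))$. Turn each set of the family into a job by adding the machines $o,u$ and multiplying its weight by $W_i/s$. Put $\theta_u=AW_i/s$, with the $A$ of this family.

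*Level $p$.* Apply Lemma 7 in $U_p$ to $\sigma=2f_p-1$, and call its integer $A_o$. Add $o$ to each set and multiply the weights by $W_p/s$. Round each weight up or down to an integer, so that the weight inside every $\{o\}\cup T(z)$ changes by at most $\sqrt{sm}$. Such a rounding exists: by Hoeffding's inequality, independent unbiased rounding fails with probability at most $2^m\cdot2e^{-2m}<1$. Put

$$
\theta_o=\lceil A_oW_p/s\rceil+\frac n2\sum_{i=0}^{p-1}W_i.
$$

Every $\theta_u$ is an integer in $[0,\Theta]$. Finally, give each machine $u$ a private job of weight $\Theta-\theta_u$, in the batch that determines $\theta_u$.

Level $i\ge1$ has total weight at most $n2^q\sqrt s\,W_i=W_{i-1}/2$. This includes the rounding at level $p$, which adds at most $2^{q-1}s$. Hence levels $i+1,\dots,p$ together weigh at most $W_i$. The total weight is therefore at most $(n+1)W_0+k_0\Theta\le2k_0\Theta$. The number of jobs is at most $k_02^{q-1}s+2k_0\le M$.

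Let $X(T)$ be the weight inside $T$ minus $\Theta|T|$. By Hall's theorem, a schedule with loads at most $\Theta$ exists if $X(T)\le0$ for all $T$. If $o\notin T$, only private jobs are inside $T$, and $X(T)\le0$.

Suppose that $o\in T$, and put $T_i=T\cap U_i$. Let $Y_i$ be the weight of the level-$i$ jobs inside $T$. Then $X(T)=\sum_{i=0}^pX_i$, where

$$
X_i=Y_i-\sum_{u\in T_{i+1}}\theta_u-\frac n2W_i\quad(i<p),\qquad X_p=Y_p-\lceil A_oW_p/s\rceil.
$$

Let $i<p$, and suppose that $i=0$ or $T_i=T(z_i)$. Then each $u\in T_{i+1}$ contributes $W_i$ to $Y_i-\sum\theta_u$ if $u\in T(z_{i+1})$, and $-W_i$ otherwise. Consequently

$$
X_i=-W_i\,|T_{i+1}\mathbin\triangle T(z_{i+1})|.
$$

Let $T^*$ consist of $o$ and the sets $T(z_i)\subseteq U_i$. Suppose that $T\ne T^*$, and that they first differ in $U_{i+1}$. Then the terms before $X_i$ vanish, $X_i\le-W_i$, and the later terms sum to at most $W_i$. So $X(T)\le0$.

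Finally, $X(T^*)=X_p$ is within $\sqrt{sm}+1$ of $(2z_{p+1}-1)W_p$. It is negative if the answer is 0, and at least $\sqrt s$ if the answer is 1. ∎

With two groups, we represent a job by a number of points proportional to its weight. A third group lets a cluster gadget halve a load, so that very light jobs can also be represented.

**Lemma 9.** *Let $\kappa$ be an integer power of two, with $\kappa\ge1$ if $l=2$ and $\kappa\ge1/\Theta$ if $l=3$. Put $h=\max\{0,\log_2(1/\kappa)\}$. Suppose that $l$ divides $N$ and*

$$
\kappa\sqrt s>10k_0E,\qquad N\ge2lk_0(\kappa\Theta+hM).\tag{5}
$$

*Then every $p$-pass algorithm for Problem 2 on $N$ points, with $k=k_0(3h+1)+1$, $l$ disjoint groups and $\alpha_a=\beta_a=1/l$, uses at least $s/(72p^4)-m-O(\log N)$ bits.*

*Proof.* Call the groups red, blue and green. If $l=2$, then $h=0$, and everything green below is omitted.

*Centers.* There is a spare center $\bot$. Each machine $u$ of Lemma 8 has a center $u_0$, and centers $u'_r,u''_r,\hat u_r$ for $1\le r\le h$. Put $Z_0(u)=\{u_0\}$ and $Z_r(u)=\{u'_r,u''_r\}$.

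*Points.* For a job of weight $\omega$ with machine set $J$, write $\kappa\omega=\sum_{r=0}^h\omega_r2^{-r}$, where $\omega_0$ is an integer and $\omega_r\in\{0,1\}$ for $r\ge1$. Create $\omega_r$ red *job points* with list $\bigcup_{u\in J}Z_r(u)$.

For each machine $u$, create $\kappa\Theta$ blue points with list $\{u_0\}$. For each $1\le r\le h$, also create three *pools* of $M$ points:

| Pool | List |
|---|---|
| red | $\{\hat u_r\}\cup Z_{r-1}(u)$ |
| blue | $\{\hat u_r,u'_r\}$ |
| green | $\{\hat u_r,u''_r\}$ |

By (5), each color has at most $N/l$ points so far. Add *fillers* until each has exactly $N/l$. Red fillers may use every center. Blue fillers may use $\bot$ and all the $u''_r$. Green fillers may use $\bot$ and all the $u_0$ and $u'_r$.

Arbitrary lists can be realized in $\ell_\infty^k$ with $\lambda=1$. Place center $j$ at $2e_j$, and place each point at the vector that is $1$ on its list and $-1$ elsewhere. Its distance is then 1 to the centers in its list and 3 to the others.

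*Answer 0.* Divide each job point among the machines in the proportions of the schedule from Lemma 8. Fix $u$, and let $g_r$ be the mass of job points sent to $Z_r(u)$. Then $\sum_r2^{-r}g_r\le\kappa\Theta$, and $g_r\le M$ for $r\ge1$. Define $t_{h+1}=0$ and $t_r=(g_r+t_{r+1})/2$ for $r=h,\dots,1$. Each $t_r$ is at most $M$.

Each pool with index $r$ sends $M-t_r$ to $\hat u_r$, and $t_r$ to the rest of its list. This balances $\hat u_r$. For $r\ge1$, the pair $Z_r(u)$ receives red mass $g_r+t_{r+1}=2t_r$, which we split evenly. Green fillers of mass $t_r$ then balance $u'_r$, and blue fillers of mass $t_r$ balance $u''_r$. The center $u_0$ receives red mass

$$
g_0+t_1=\sum_r2^{-r}g_r\le\kappa\Theta,
$$

so red and green fillers can balance it as well.

This uses mass at most $k_0(\kappa\Theta+2hM)\le N/l$ of each color, so there are enough fillers. The remaining fillers go to $\bot$, which is balanced because the color totals agree. Hence $\min_PV=0$.

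*Answer 1.* Suppose that a fractional assignment has violation at most $E$. At each center, the masses of any two colors then differ by at most $2E$. Fix $u$ and define $g_r$ as before. Let $t_r$ be the mass that its red pool with index $r$ sends to $Z_{r-1}(u)$, and let $t_{h+1}=0$.

The center $\hat u_r$ has red mass at least $M-t_r$. It therefore takes at least $M-t_r-2E$ from the blue pool, and at least as much from the green pool. This leaves at most $t_r+2E$ blue for $u'_r$, and at most $t_r+2E$ green for $u''_r$. Each of these two centers thus has red mass at most $t_r+4E$. Comparing also red with blue at $u_0$, we obtain

$$
g_0+t_1\le\kappa\Theta+2E,\qquad g_r+t_{r+1}\le2t_r+8E\quad(1\le r\le h).
$$

Multiply the inequality with index $r$ by $2^{-r}$ and add. The $t_r$ cancel, leaving $\sum_r2^{-r}g_r\le\kappa\Theta+10E$. Summing over $u\in T^*$ and using Lemma 8 gives $\kappa\sqrt s\le10k_0E$, contrary to (5). Hence $\min_PV>E$.

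*The stream.* Present the job points batch by batch, in the order of Lemma 6, and append all other points to the last batch. A counter of $O(\log N)$ bits determines the number of red fillers. An algorithm for Problem 2 then finds the answer, and Lemma 6 applies. ∎

*Proof of Theorem 3.* Fix an even $b\ge4/\delta$. Let $s$ be the least power of $2^b$ that is at least $\Psi_l^{1-\delta}$. Let $\kappa$ be the least power of two that is allowed in Lemma 9 and satisfies the first inequality of (5). Then

$$
\kappa\Theta\le\max\{20k_0E\Theta/\sqrt s,\ \Theta\}\quad(l=2),\qquad \kappa\Theta\le\max\{20k_0E\Theta/\sqrt s,\ 1\}\quad(l=3).
$$

The numbers $m,n,k_0,h$ are $O(\log N)$, and $h=0$ when $l=2$. This gives the bound on $k$.

Put $\bar s=s^{1+2/b}=O(\Psi_l^{1-\delta/2})$. By (4), up to polylogarithmic factors,

$$
E\Theta/\sqrt s\le E\bar s^{\,p/2},\qquad\Theta\le\bar s^{\,(p+1)/2},\qquad hM\le\bar s.
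$$

By definition, $E\Psi_l^{p/2}\le N$, $\Psi_2^{(p+1)/2}\le N$ and $\Psi_3\le N$. Also $\Psi_l=N^{\Omega(1)}$, since $E\le N^{1-\delta}$. It follows that $2lk_0(\kappa\Theta+hM)\le N^{1-\Omega(1)}$, so (5) holds for large $N$. Lemma 9 gives the bound $\Omega(s)$. ∎

**Corollary 1.** *Fix $E>0$. With memory $O^*(1)$, the number of passes needed for Problem 2 is of order $\log N/\log\log N$.*

*Proof.* With $p=\lceil\log N/\log\log N\rceil$, the quantity $(N/E)^{2/p}$ is polylogarithmic, and Theorem 1 applies.

For the lower bound, take $l=b=2$ and $s$ of order $\log^aN$, for a constant $a>5$. Let $p\le\log N/(8\log s)$. Then $k_0=O(\log N)$, and (4) gives $\Theta\le s^{2p+1}\le sN^{1/4}$ for large $N$. So (5) holds with $\kappa=1$. Lemma 9 now requires $\Omega(\log^{a-4}N)$ bits. For large $a$, this exceeds any given polynomial in $k$, $p$ and $\log N$. ∎

The hard instances have the same lists for all $\lambda\in[1,3)$. The lower bounds therefore persist if we only want the smallest feasible radius for $S$ within a factor below 3. At factor 3 the task becomes easy, by a standard argument. In one pass, move each point to its nearest center, keeping $k|I|$ counters. Then add the longest move to the smallest feasible radius of the moved instance.

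### 4.3 A $(3+\epsilon)$-approximation

Assume that Problem 1 is feasible and that all nonzero distances lie in a known interval $[1,\Phi]$, where $\Phi\ge2$. Let $0<\epsilon\le1$. In this subsection, $O^*$ also hides a polynomial in $\epsilon^{-1}\log\Phi$.

**Theorem 4.** *Let $p\ge2$ and $F=C$. In any metric, $2p+1$ passes suffice to output, with high probability, a clustering of radius at most $(3+\epsilon)\lambda^*$ and violation at most $4\Delta+5$. The algorithm runs in polynomial time and stores $O^*(1)$ points and $O^*(N^{2/p})$ further bits. For general $F$, one additional pass over $F$ gives radius at most $(5+\epsilon)\lambda^*$.*

*Proof.* Try in parallel the guess $r=0$ and the powers of $1+\epsilon/5$ from 1 to $2\Phi$. In the first pass, greedily select a maximal set of points with pairwise distances greater than $2r$. Discard the guess if more than $k$ points are selected.

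If $F=C$, let $S$ be the selected set and let $\lambda=3r$. Otherwise, replace each selected point by a facility within distance $r$, discarding the guess if there is none, and let $\lambda=5r$.

A guess $r\ge\lambda^*$ survives and has $\min_PV=0$, by the argument of [6, 13]. Indeed, each optimal cluster contains at most one selected point. If $F=C$, each optimal center is within $2r$ of $S$. In general, each optimal cluster has diameter at most $2r$ and a member within $3r$ of $S$. In both cases the entire cluster lies within $\lambda$ of a single center of $S$, and unions of fair clusters are fair.

Apply Theorem 1 with $E=1$ to every guess, using $p$ passes. The least accepted guess is at most $(1+\epsilon/5)\lambda^*$, and it comes with a table $y\in P$ of violation at most 1. Apply Theorem 2 to $K=\{y\}$, using $p-1$ passes and memory $O^*(N^{2/p})$. In the last pass, feed the resulting assignment through Lemma 3. Output the unsplit points and keep the at most $k|I|$ split ones.

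We round these iteratively, as in [4]. A *counter* is the mass of a cluster, or of one group in a cluster. Each variable $x_{v,j}$ occurs in at most $\Delta+1$ counters. Suppose that $f>0$ variables are fractional. Hold fixed the total of each split point, and each counter with more than $2\Delta+2$ fractional variables. There are at most $f/2$ equations of the first kind and fewer than $f/2$ of the second. So the fractional variables can be moved until one becomes integral.

Repeating this step changes each counter by at most $2\Delta+2$ in total. Each form in (1) therefore changes by at most $4\Delta+4$. ∎

To our knowledge, the best previous ratio in general metrics, with constantly many passes and memory that is sublinear in $N$ and polynomial in $k$, was the $7+\epsilon$ of [5]. That algorithm uses fewer passes and less memory than ours.

## 5 Conclusion

We determined the optimal memory exponent for testing the frequency-distributor program, for every fixed number of passes and over the whole range of violations. In one pass and at constant violation, the joiner counts cannot be compressed substantially. A second pass lowers the exponent to $2/3$ for two groups, but does not lower it for three.

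The lower bounds concern given centers. They do not exclude a cheaper 3-approximation for Problem 1 that avoids this test, and we do not claim that the pass count in Theorem 4 is optimal. We have not optimized the polynomial factors or run experiments.

## 6 Broader Impact

A fairness check based on a fixed-size uniform sample has an error proportional to $N$, which can exceed the size of a small protected group. Our results quantify the resources needed to reduce that error to a few people. The guarantees concern only the supplied group labels and proportions, whose suitability must be judged in each application.

## Appendix A

*Proof of Lemma 1.* Write $\pi(v)$ for the center to which $\pi$ sends $v$. For $c\in I$ and $i,j\in S$, define

$$
C_{c,i}=\{v:c(v)=c,\ \pi(v)=i\},\qquad C_{c,i,j}=\{v\in C_{c,i}:j\in J(v)\}.
$$

During the pass, compute $y^\pi$ and the sizes $n_{c,i,j}=|C_{c,i,j}|$. By reservoir sampling, make $\tau$ independent uniform draws from each nonempty $C_{c,i,j}$.

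For $v\in C_{c,i}$, let $j^*(v)$ minimize $n_{c,i,j}$ over $j\in J(v)$, with ties broken by index. After the pass, give a draw $v$ from $C_{c,i,j}$ the weight $n_{c,i,j}/\tau$ if $j=j^*(v)$, and zero otherwise.

Fix $c$, $i$ and $T\subseteq S$. Let $\nu_{c,i}(T)$ count the points of $C_{c,i}$ whose list meets $T$. The total weight of the draws among these points has expectation $\nu_{c,i}(T)$. If such a draw $v$ has $j'\in J(v)\cap T$, its weight is at most $n_{c,i,j'}/\tau\le\nu_{c,i}(T)/\tau$. By the Chernoff bound, the relative error exceeds $\eta/2$ with probability at most $2e^{-\eta^2\tau/12}$.

Take $\tau=\lceil12\eta^{-2}\ln(2^{k+1}k|I|/\zeta)\rceil$ and divide all weights by $1+\eta/2$. With probability at least $1-\zeta$, the resulting estimates satisfy

$$
(1-\eta)\nu_{c,i}(T)\le\tilde\nu_{c,i}(T)\le\nu_{c,i}(T)\qquad\text{for all }c,i,T.\tag{6}
$$

Let $a_v$ be the final weight of a draw $v$, and define the Minkowski sum

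$$
Q=y^\pi+\sum_{\text{draws }v}a_v\operatorname{conv}\{e_{c(v),j}-e_{c(v),\pi(v)}:j\in J(v)\}.
$$

For every $w$,

$$
\langle w,y^\pi\rangle-G(w)=\sum_v\Big(w_{c(v),\pi(v)}-\min_{j\in J(v)}w_{c(v),j}\Big)=\sum_{c,i}\int_{-\infty}^{w_{c,i}}\nu_{c,i}(\{j:w_{c,j}\le t\})\,dt.
$$

The same identity holds with $G_Q$ and $\tilde\nu$ in place of $G$ and $\nu$. The left inequality of (6) therefore gives (2). The right inequality gives $G_Q\ge G$ everywhere, which means that $Q\subseteq P$. There are at most $k^2|I|\tau$ draws, each stored as a list, a signature and a weight. ∎

*Proof of Lemma 2.* We use the barycentric spanner method of Awerbuch and Kleinberg [3]. Let $r=\dim L\le2kl$. Start with $r+1$ affinely independent vertices of $L$, found by optimizing in directions orthogonal to the affine hull of those already chosen.

If some vertex has a barycentric coordinate greater than 2, substitute it for the corresponding vertex of the simplex. This can be tested with $r+1$ linear optimizations, and it more than doubles the volume. The ratio of the volumes of any two such simplices is at most exponential in a polynomial of the encoding length and the dimension. So there are polynomially many substitutions.

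Let $\bar w$ be the centroid of the final simplex. Any $w\in L$ has barycentric coordinates $\gamma_i\le2$. The coordinates of $\bar w+(\bar w-w)/\mu$ are

$$
\frac1\mu\Big(\frac{\mu+1}{r+1}-\gamma_i\Big)\ge0.
$$

So this point lies in the simplex, and hence in $L$. ∎

## Appendix B

*Proof of Lemma 3.* For each signature, keep a buffer of split points. Consider the bipartite graph that joins them to the centers to which they send positive mass. Add each arriving point to the buffer. While the graph has a cycle, shift mass alternately around it until an edge vanishes. Then output the points that are not split.

These steps preserve the table, the total of each point and the common denominator. The remaining graph is a forest in which each point has degree at least two, so it has at most $k-1$ points. Output the buffers at the end of the stream. ∎

*Proof of Lemma 4.* Given assignments $x$ and $x'$, decompose the change of each point into *moves*, from centers where it loses mass to centers where it gains mass. The moves have total mass $\frac12\|x-x'\|_1$. Partly undoing any moves gives a valid assignment that is closer to $x$.

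We also use the following fact. An acyclic flow on $k$ nodes decomposes into paths of fewer than $k$ arcs. Its sum over all arcs is therefore at most $k$ times the sum of the positive net outflows.

*A single table.* Let $K=\{y^*\}$, and let $y$ be the table of $x$. Choose $x^*$ closest to $x$ among the assignments with table $y^*$. For each signature $c$, the moves form a flow with net outflow $y_{c,j}-y^*_{c,j}$ at $j$. It is acyclic, since a cycle could be partly undone without changing the table. The moved mass is thus at most $kr$.

*Two groups.* Let $R_j$ and $B_j$ be the masses of the first (red) and second (blue) group at $j$. Put $\bar\alpha=\min\{\alpha_1,1-\beta_2\}$ and $\bar\beta=\max\{\beta_1,1-\alpha_2\}$. Then $K$ is defined by

$$
e_j:=(1-\bar\alpha)R_j-\bar\alpha B_j\le0,\qquad \tilde e_j:=\bar\beta B_j-(1-\bar\beta)R_j\le0\qquad(j\in S).
$$

Feasibility implies $\bar\beta\le\bar\alpha$. All coefficients have absolute value at most 1, so $\sum_je_j(x)^+\le r$ and $\sum_j\tilde e_j(x)^+\le r$. Let $\gamma$ be the least nonzero number among $\bar\alpha,1-\bar\alpha,\bar\beta,1-\bar\beta$.

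We first repair the constraints $e_j\le0$. If $\bar\alpha=1$, they hold automatically. If $\bar\alpha=0$, feasibility means that there are no red points, and again they hold. Otherwise, let $x'$ be closest to $x$ among the assignments that satisfy them.

Represent a red move of mass $t$ from $i$ to $j$ by flow $(1-\bar\alpha)t$ on the arc $i\to j$. Represent a blue move of mass $t$ from $j$ to $i$ by flow $\bar\alpha t$ on the same arc $i\to j$. The net outflow at $j$ is then $e_j(x)-e_j(x')$. As before, minimality makes the flow acyclic.

Every center $i$ with an outgoing arc has $e_i(x')=0$. Otherwise a little of that arc could be undone, which raises $e_i$ slightly and lowers $e$ at the other end. The positive net outflows therefore sum to at most $r$, and the moved mass is at most $kr/\gamma$.

This repair increases no $\tilde e_j^+$. A center with an outgoing arc ends with $R_j=\bar\alpha(R_j+B_j)$, which implies $\tilde e_j\le0$. Any other center has only gained red mass or lost blue mass.

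Now repair the constraints $\tilde e_j\le0$ in the same way, with the colors exchanged. By symmetry, this keeps all $e_j\le0$. The total moved mass is at most $2kr/\gamma$. ∎

*Proof of Lemma 5.* If $n=0$, use the identity filter. Otherwise put $\eta=1/(2\Lambda k^2|I|\xi)$. During the pass, compute $n$ and the table of the points that are not free. Also make $\tau$ independent uniform draws from the free points, and give each the weight $n/\tau$.

The draws and the exact table of the other points define an estimate $\tilde y^\pi$ for every priority rule. Let $\tilde P$ be the convex hull of these estimates. Each entry of $y^\pi$ depends on a single ordering, so there are at most $k!\,k|I|$ quantities to estimate. By Hoeffding's inequality, $\tau=O^*(\eta^{-2})$ ensures with high probability that

$$
\|y^\pi-\tilde y^\pi\|_1\le\eta n\qquad\text{for all }\pi.\tag{7}
$$

Look for a table in $\tilde P$ within $\ell_1$-distance $\eta n$ of $K$, and reject if there is none. Write it as a convex combination of at most $k|I|+1$ tables $\tilde y^\pi$. Put $R=2\Lambda\eta n$. The filter does the following.

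1. It applies this combination of rules to each point, and then applies Lemma 3. Call the resulting assignment $x$.
2. It *retains* all split points. For each $c$ and $i\ne j$, it also retains the first $\lceil R\rceil$ unsplit points that have signature $c$, are assigned to $i$, and have $j$ in their list.
3. It keeps the lists of the retained points, and restricts every other point to its center under $x$.

Step 2 needs only counters. The number of retained points is at most $k^2|I|(R+1)=n/\xi+k^2|I|$.

Suppose that $P$ meets $K$ and that (7) holds. Then we do not reject, and the table of $x$ is within $2\eta n$ of $K$. Lemma 4 gives an assignment $x^*$ with its table in $K$ that moves mass at most $R$. We reproduce this table while changing only retained points.

Let the split points follow $x^*$. Consider the class of unsplit points with signature $c$ that $x$ assigns to $i$. Let $g_j$ be the mass that $x^*$ sends from this class to $j\ne i$, so that $\sum_jg_j\le R$. For any $T\subseteq S\setminus\{i\}$, among the points of the class whose list meets $T$, either all are retained or at least $R$ are. In both cases, the retained ones number at least $\sum_{j\in T}g_j$. By Hall's theorem, the retained points can supply all the demands $g_j$. Their remaining mass stays at $i$. ∎

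## Appendix C

*Proof of Lemma 6.* Choose the inputs independently and uniformly. By averaging, we may assume that the algorithm is deterministic. Let it use $B$ bits.

Player 0 holds $z_1$, and player $i\ge1$ holds $f_i$. In each pass, players $p,\dots,0$ in turn write the memory state on a board. After pass $t$, player $t-1$ also writes $z_t$. Let $\Pi_t$ be the transcript at this point, with $\Pi_0$ empty. The full transcript has at most $2p^2(B+m)$ bits. Conditioned on any prefix of it, the inputs are independent, and the next message changes only the conditional law of its writer's input.

Let $\varepsilon_t$ be the expected total variation distance from uniform of $z_{t+1}$ given $\Pi_t$. Then $\varepsilon_0=0$. For $t\ge1$, let $\Pi'$ be the transcript just after player $t$ writes in pass $t$. The law of $z_t$ given $\Pi'$ equals its law given $\Pi_{t-1}$, since player $t-1$ is silent in between. Likewise, the law of $f_t$ given $\Pi_t$ equals its law given $\Pi'$.

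Let $g(\Pi',z)\in[0,1]$ be the distance from uniform of $f_t(z)$ given $\Pi'$. Writing $\mathsf I$ for mutual information, we have

$$
\varepsilon_t=\mathbb E\,g(\Pi',z_t)\le\varepsilon_{t-1}+\frac1s\sum_z\mathbb E\,g(\Pi',z)\le\varepsilon_{t-1}+\sqrt{\frac1s\sum_z\mathsf I(f_t(z);\Pi')}.
$$

The last step uses the inequalities of Pinsker and Jensen. The values $f_t(z)$ are independent, so the sum of informations is at most $\mathsf I(f_t;\Pi')\le2p^2(B+m)$. Hence $\varepsilon_p\le p^2\sqrt{2(B+m)/s}$. The success probability is at most $1/2+\varepsilon_p$, so $\varepsilon_p\ge1/6$, and the bound follows. ∎

*Proof of Lemma 7.* Put $\hat\sigma(a)=\sum_z\sigma(z)(-1)^{\langle a,z\rangle}$ and $A=\sum_a|\hat\sigma(a)|$. Parseval's identity gives $\sum_a\hat\sigma(a)^2=s^2$, so $A\le s^{3/2}$.

For each $a\in\{0,1\}^m$ and $e\in\{0,1\}^q$ with $(-1)^{e_1+\dots+e_q}\hat\sigma(a)>0$, take the set $\{(t,a^t,e_t):t\in[q]\}$ with weight $2|\hat\sigma(a)|$. There are at most $2^{q-1}s$ such sets, and their total weight is $2^qA$.

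Such a set lies inside $T(z)$ exactly when $e_t=\langle a^t,z^t\rangle\bmod2$ for all $t$. So each $a$ contributes one set inside $T(z)$ if $(-1)^{\langle a,z\rangle}\hat\sigma(a)>0$, and none otherwise. By Fourier inversion, the weight inside $T(z)$ is

$$
\sum_a\Big(|\hat\sigma(a)|+(-1)^{\langle a,z\rangle}\hat\sigma(a)\Big)=A+s\,\sigma(z).\qquad∎
$$

## Appendix D: Runtime and Memory Analysis

We use two results from [11, Chapter 6] about rational polyhedra whose vertices or facets have bounded encoding length. First, linear optimization and separation reduce to each other. Second, with either oracle, a point of a polytope can be written as a convex combination of affinely independent vertices. Both procedures take time polynomial in the dimension and the encoding lengths, apart from the oracle calls. In particular, their working memory is polynomial in these quantities.

Each $Q_t$, each $\tilde P$, and the polytope of a stored instance lies in dimension $k|I|$. Their weights have a common denominator of $O^*(1)$ bits, so their vertices have $O^*(1)$ bits. A linear function is minimized over any of them by scanning the stored records with a priority rule. This takes $O^*(1)$ additional memory. For a vertex of $\tilde P$ or of a stored instance, a corresponding rule can be taken from the oracle calls, or from a linear function that this vertex uniquely minimizes.

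These scans give an optimization oracle for $H$. They also give a separation oracle for

$$
L_t=\{w\in D:\langle w,y\rangle\ge0\text{ for all }y\in Q_1\cup\dots\cup Q_t\},
$$

whose facets have $O^*(1)$ bits. Hence finding a deep point, minimizing $V$ or the distance to $K$, and decomposing a table into rules each take $O^*(1)$ scans of the stored records and $O^*(1)$ additional memory. None of these steps reads the stream.

Encoding lengths do not compound from pass to pass. In Algorithm 1, the vector $w_t$ affects the next sample only through the orderings it induces. In Algorithm 2, a filter passes on only identifiers, signatures and lists. Both algorithms therefore run in polynomial time within the memory bounds of Theorems 1 and 2.
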